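# Near-Optimal Memory Bounds for Quantization with a Scaled Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to choose the scale of a fixed $K$-entry codebook when the datapoints are read sequentially. For the symmetric integer codebook and small $\varepsilon$, we prove that a randomized $p$-pass algorithm that finds a scale with squared error within $1+\varepsilon$ of the optimum needs
$$\Omega\!\left(\frac{\min\{K^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}}{p\log^3(1/\varepsilon)}\right)$$
bits in the worst case. The bound is unconditional. It holds for sorted integer data whose number and magnitude are polynomial in $K/\varepsilon$. A deterministic one-pass algorithm, which is not time-efficient, matches it up to polylogarithmic factors, so the exponent $3/4$ is exact. For the hardest codebook with at most $K$ entries the one-pass answer is instead $\tilde\Theta(K+K^{3/4}\varepsilon^{-1/2})$. It also follows that, for every fixed symmetric integer codebook, exact optimization over $N$ points in a constant number of passes needs memory nearly linear in $N$.

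## 1. Introduction

Before a trained network can run in low-precision arithmetic, each of its tensors needs a scale. For activations, the scale is chosen from calibration data, which the forward pass produces as a long sequence of numbers. One can store the whole sequence and optimize exactly, or keep a summary and accept some additional error. We ask how small such a summary can be.

Given datapoints $w_1,\dots,w_N$ and a codebook $\mathcal C$ with $K$ entries, the scaled codebook problem of Idelbayev et al. [1] is
$$\min_{\alpha\ge0}\ L(\alpha)=\sum_{n=1}^N f_\alpha(w_n),\qquad f_\alpha(w)=\min_{c\in\mathcal C}(w-\alpha c)^2. \tag{1}$$
We allow $\alpha=0$ so that the minimum is always attained. We call the numbers $\alpha c$ *levels*, and we call $\hat\alpha$ *$\varepsilon$-optimal* if $L(\hat\alpha)\le(1+\varepsilon)\min L$. The main example is the symmetric integer codebook
$$\mathcal C_Q=\{0,\pm1,\dots,\pm Q\},\qquad K=2Q+1,$$
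which covers ternary, INT4 and INT8 quantization.

Datapoints and codebook entries are integers of absolute value at most $U$. A *$p$-pass algorithm* knows $\mathcal C,N,U,\varepsilon$, has $S$ bits of memory, and reads the sequence $p$ times from left to right. It may be randomized. From its final state it must output an $\varepsilon$-optimal scale with probability at least $2/3$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NU/\varepsilon)$.

The algorithm of [1] solves (1) exactly on sorted data with $O(N)$ words of memory. We determine how far this memory can be reduced under sequential access. For small $\varepsilon$, a constant number of passes, and $N,U$ larger than fixed polynomials in $K/\varepsilon$, the number of bits needed is:

| Codebook | Memory |
|---|---|
| $\mathcal C_Q$ | $\tilde\Theta\big(\min\{K^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}\big)$ |
| hardest codebook with at most $K$ entries | $\tilde\Theta\big(K+K^{3/4}\varepsilon^{-1/2}\big)$ |

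Thus the integer codebook is as hard as any other while $K\le\varepsilon^{-2}$, and becomes easier than the worst case beyond that point. The lower bounds apply to every kind of summary, and hold even if the data are sorted and only one scale is requested. The upper bounds use one pass in any order.

Section 3 proves the lower bounds (Theorems 3.4 and 3.6), which are our main contribution. Section 4 gives the matching algorithm (Theorem 4.3).

## 2. Related work

Exact methods for (1) enumerate the scales at which a datapoint crosses a midpoint between levels. Idelbayev et al. [1] do this for any codebook in $O(NK\log K)$ time. Related enumerations appear in noncoherent decoding [2] and in recent work on post-training scales [3]. Wei et al. [4] obtain $O(NK)$ time and $O(N)$ workspace for uniform grids on a real RAM with floor. They also prove an $\Omega(N\log N)$ time bound for unsorted data in algebraic computation trees. We know of no earlier memory lower bound for (1).

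### 2.1. Summaries for scaled integer quantization

Common calibration rules use a maximum, a percentile or a histogram [5], without a relative-error guarantee for (1). The closest guarantee is due to Maalouf et al. [6]. Motivated in part by discretization, they show that sums of terms $\sin^2(tw_n)$ over integer data are preserved by weighted samples of size $\tilde O(\varepsilon^{-2})$. Basu et al. [7] give optimal-size sparsifiers for abelian Cayley graphs, which preserve sums of the same form.

The $\varepsilon^{-2}$ branch of our upper bound adapts the result of [6] to weights and clipping. We include a short proof that averages against an exponential density, an idea used for sums of norms by Jambulapati et al. [8].

### 2.2. Summaries for adaptive codebooks

When the entries are learned, the problem becomes $k$-means on the line. Har-Peled and Kushal [9] summarize such data by cutting the line into buckets and preserving low moments in each. For $k$-median on the line, lower bounds on the number of points in a summary appear in [10, 11]. Lower bounds in bits are known for sums of hinge functions and for related sketches in low dimension [12, 13]. For one hinge position on the line, the dependence on the additive error is $\varepsilon^{-1/2}$.

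These results do not give the dependence on $K$ in (1). Clustering queries can move their centers separately, whereas a single parameter moves all $K$ levels of a scaled codebook.

Our algorithm combines the buckets of [9], the random moment matching of Bourgain and Lindenstrauss [14] (also used in [13]), and merge-and-reduce [15]. Our lower bound uses a communication bound of Bar-Yossef et al. [16]. It also uses two classical tools: the relation between dilates of a periodic function and GCD sums [17], and Gallagher's passage from integrals to well-spaced samples [18].

## 3. Construction of the hard data

We start from a background density whose loss is flat over an interval of scales. For each of about $q/\delta$ scales we design a perturbation, made of bumps of width $\delta$ at the first $q$ scaled midpoints. It changes the loss at its own scale by about $q\delta^2$.

Each location lies under $O(q)$ bumps, so a sum of the perturbations with random signs has height about $\sqrt q$. A background of that height has loss about $q^{3/2}$. Setting $q\delta^2\approx\varepsilon q^{3/2}$ leaves $q/\delta\approx q^{3/4}\varepsilon^{-1/2}$ usable scales. The main task is to show that their perturbations interfere little.

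In sections 3.1–3.4 the codebook is $\mathcal C_Q$. Let $\kappa\ge10^4$ be an absolute constant, to be fixed in section 3.4, and let $\varepsilon$ be small enough in terms of $\kappa$. Until $\kappa$ is fixed, all other constants, including those hidden in $O(\cdot)$ and $\lesssim$, are absolute and independent of $\kappa$. Put
$$\lambda=\ln\frac1\varepsilon,\qquad q=\min\Big\{\Big\lceil \frac Q3\Big\rceil,\Big\lfloor\frac{1}{\kappa^3\varepsilon^2\lambda}\Big\rfloor\Big\},\qquad \delta^2=\kappa\varepsilon\sqrt{q\lambda},\qquad T=2q-1. \tag{2}$$
Then $1\le q\le\varepsilon^{-2}$ and $\sqrt\varepsilon\le\delta\le1/10$. Define
$$I=[1,1.1],\qquad J=[2/3,2],\qquad \Delta=\delta/q,\qquad M=\lfloor q/(10\delta)\rfloor,$$
and the scales $s_i=1+i\Delta\in I$ for $1\le i\le M$.

### 3.1. A perturbation tuned to one scale

Write $m_k=k-\frac12$ for the midpoints and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Since $T\le\frac23(Q+\frac12)$, the finite range of the codebook has no effect for $\alpha\in J$ and $w\in[0,T]$. There,
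$$f_\alpha(w)=\alpha^2\|w/\alpha\|^2=w^2-2\alpha\sum_{k\ge1}(w-\alpha m_k)_+ . \tag{3}$$

Fix a smooth even function $h$, supported in $[-1,1]$, with $h(0)=1$ and $\int h=0$. For $s\in I$ define
$$g_s(w)=\sum_{k=1}^q h''\Big(\frac{w-sm_k}{\delta}\Big).$$
The terms have disjoint supports, all inside $[0.4,\,2T/3]$, and $\int g_s=0$.

By (3), the second derivative of $f_\alpha$ is the constant $2$ plus a point mass $-2\alpha$ at each $\alpha m_\ell$. Integrate by parts twice. The constant contributes nothing because $\int h=0$, so for $\alpha\in J$,
$$\int f_\alpha g_s=-2\alpha\delta^2\,G_\alpha(s),\qquad G_\alpha(s)=\sum_{k=1}^q\sum_{\ell\in\mathbb Z}h\Big(\frac{sm_k-\alpha m_\ell}{\delta}\Big). \tag{4}$$
At $\alpha=s$ only the terms with $\ell=k$ survive, which gives
$$G_s(s)=q. \tag{5}$$

### 3.2. Interference between scales

A perturbation also affects scales other than its own. For equally spaced midpoints, the total squared effect at any scale exceeds the square of (5) by at most a logarithmic factor.

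**Lemma 3.1.** *For all $w\in\mathbb R$ and $\alpha\in J$,*
$$\sum_{i=1}^M g_{s_i}(w)^2\lesssim q,\qquad \sum_{i=1}^M G_\alpha(s_i)^2\lesssim q^2\log(2q).$$

*Proof.* Since $|g_s|\lesssim1$, for the first bound it suffices to count pairs $(i,k)$ with $|w-s_im_k|\le\delta$. Such a pair has $w\ge0.4$ and $w/2\le m_k\le2w$, so there are $O(w)$ choices of $k$. For each $k$, the number of choices of $i$ is at most $2q/m_k+1\le 3q/m_k\le6q/w$. The total is $O(q)$.

For the second bound let $\varphi$ be $h$ or $h'$, and put
$$\Pi_\varphi(x)=\sum_{\ell\in\mathbb Z}\varphi\Big(\frac{x-\alpha m_\ell}{\delta}\Big)=\sum_{j\in\mathbb Z}v_j\,e^{2\pi \mathrm i jx/\alpha}.$$
We have $|v_j|=(\delta/\alpha)|\hat\varphi(j\delta/\alpha)|$. As $\varphi$ is smooth with zero integral, $v_0=0$ and $|v_j|\lesssim\delta/(1+\delta|j|)$. Hence, for every integer $a\ge1$,
$$\sum_{n\in\mathbb Z}|v_{an}|^2\lesssim\int_0^\infty\frac{\delta^2\,dx}{(1+\delta ax)^2}=\frac\delta a .$$
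Let $a,b$ be positive integers and $d=\gcd(a,b)$. Orthogonality and Cauchy–Schwarz give
$$\left|\frac1{2\alpha}\int_0^{2\alpha}\Pi_\varphi\Big(\frac{sa}2\Big)\Pi_\varphi\Big(\frac{sb}2\Big)ds\right|=\Big|\sum_n v_{nb/d}\,\overline{v_{na/d}}\Big|\lesssim\frac{\delta d}{\sqrt{ab}} .$$
Moreover,
$$\sum_{a,b\le2q}\frac{\gcd(a,b)}{\sqrt{ab}}\le\sum_{d\le2q}\Big(\sum_{a\le2q/d}a^{-1/2}\Big)^2\le\sum_{d\le 2q}\frac{8q}d\lesssim q\log(2q).$$
The numbers $2m_k$ are distinct integers in $[1,2q]$, and $I\subset[0,2\alpha]$. So for any $t_1,\dots,t_q\in[-1,1]$,
$$\int_I\Big(\sum_{k=1}^q t_k\Pi_\varphi(sm_k)\Big)^2ds\lesssim\delta q\log(2q). \tag{6}$$

This applies both to $G_\alpha(s)=\sum_k\Pi_h(sm_k)$ and to $\Delta G_\alpha'(s)=\sum_k(m_k/q)\Pi_{h'}(sm_k)$. The fundamental theorem of calculus and Cauchy–Schwarz give
$$G_\alpha(s_i)^2\le\frac2\Delta\int_{s_i-\Delta}^{s_i}\big(G_\alpha^2+(\Delta G_\alpha')^2\big).$$
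These intervals lie in $I$ and have disjoint interiors. Summing over $i$ and using (6) proves the claim. □

Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs.

**Lemma 3.2.** *There is a constant $C_1\ge2$ such that, for every fixed $z\in[-1,1]^M$, each of the following holds with probability at least $1-\varepsilon$:*
$$\text{(a)}\ \ \sup_w\Big|\sum_i\sigma_iz_ig_{s_i}(w)\Big|\le C_1\sqrt{q\lambda},\qquad \text{(b)}\ \ \sup_{\alpha\in J}\Big|\sum_i\sigma_iz_iG_\alpha(s_i)\Big|\le C_1q\lambda .$$

*Proof.* We have $|g_s'|\lesssim1/\delta$ and $|\partial_\alpha G_\alpha(s)|\lesssim q^2/\delta$. The quantities $M,T,q,1/\delta$ are all $\varepsilon^{-O(1)}$. Each supremum is therefore within $1$ of the maximum over a fixed grid of $\varepsilon^{-O(1)}$ points.

Note that $\log(2q)\lesssim\lambda$. By Lemma 3.1 and Hoeffding's inequality, the sum at a given grid point exceeds half the stated bound with probability at most $2\varepsilon^{\Omega(C_1^2)}$. Take $C_1$ large and apply the union bound. □

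### 3.3. A flat background

The perturbations must determine the optimal scale, so the unperturbed loss should be nearly minimal throughout $I$. Let $D$ be the smallest even integer that is at least $\max\{Q^2/T^2,\varepsilon^{-1/2}\}$, and put $W=DT^2$. Then
$$\max\{Q^2,\varepsilon^{-1/2}\}\le W\lesssim K^2/\sqrt\varepsilon .$$
The density $\rho_0(w)=D(T+1-w)$ on $[0,T]$ has integer mass $n_0=D(T^2/2+T)\le\frac32W$. We will use two copies of it, with total loss $L_0(\alpha)=2\int f_\alpha\rho_0$. We flatten this loss with additional datapoints.

**Lemma 3.3.** *There are a number $V=O(W)$ and a multiset $\mathcal B$ of $O(W)$ points in $[0,2Q]$ whose loss $L_{\mathcal B}$ satisfies:*

1. *$L_0+L_{\mathcal B}\ge V$ on $J$;*
2. *$L_0+L_{\mathcal B}\le V+O(\varepsilon W)$ on $I$;*
3. *$L_{\mathcal B}(\alpha)\ge V$ for every $\alpha\ge0$ outside $J$.*

*Proof.* Let $\theta$ be the $1$-periodic function equal to $x^4/12-x^2/24$ on $[-\frac12,\frac12]$. Then $\|x\|^2=\frac1{12}+\theta''(x)$, and (3) gives
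$$L_0(\alpha)=\alpha^2n_0/6+2D\alpha^4\theta(T/\alpha)+2D\alpha^3\theta'(T/\alpha)\qquad(\alpha\in J).$$
Thus $L_0'$ is Lipschitz, and $L_0$, $L_0'$ and (almost everywhere) $L_0''$ are $O(W)$ on $J$.

Let $C_0$ be a large constant. Choose a multiple $A$ of $Q^2$ in $[C_0W,(C_0+1)W]$, and put
$$\Psi(\alpha)=\frac{A(2-\alpha)^2+L_0(\alpha)}{\alpha}.$$
On $J$, the function $\Psi/A$ and its first two derivatives are within $O(1/C_0)$ of those of $\psi(\alpha)=4/\alpha-4+\alpha$. We have $\psi''\ge1$ on $J$. The tangent to $\psi$ at $s\in I$ has slope in $[-3,-2.3]$ and vanishes at $4s/(2+s)<1.42$. So for large $C_0$:

- $\Psi''\ge A/2$ almost everywhere on $J$;
- each tangent to $\Psi$ at a point of $I$ has slope in $[-3.1A,-2A]$ and vanishes in $[1,3/2]$.

Let $\Phi$ be the maximum of $0$ and of those tangents at points of $I$ that have integer slope. By convexity, $\Phi\le\Psi$ on $J$.

The range of $\Psi'$ on $I$ has length at least $A/20\ge1$. So for each $\alpha\in I$, one of the chosen tangent points $s$ has $|\Psi'(s)-\Psi'(\alpha)|\le1$, and hence $|s-\alpha|\le2/A$. Therefore $\Psi-\Phi\le2/A\lesssim\varepsilon W$ on $I$, where we used $W^2\ge1/\varepsilon$.

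The function $\Phi$ is convex and piecewise linear. It has integer slopes, its breakpoints lie in $[1,3/2]$, and it vanishes beyond them. Thus
$$\Phi(\alpha)=\sum_{j=1}^r(u_j-\alpha)_+,\qquad r\le3.1A,\quad u_j\in[1,3/2].$$
Let $\mathcal B$ consist of the $r$ points $u_j/2$ and of $A/Q^2$ copies of the point $2Q$. Put
$$V=\sum_j u_j^2/4\le 3.1\cdot\tfrac9{16}A<\tfrac{16}9A.$$

For $\alpha\le2$, the copies of $2Q$ contribute $A(2-\alpha)^2$. For $\alpha\ge2/3$, the level nearest to $u_j/2$ is $0$ or $\alpha$, so
$$f_\alpha(u_j/2)=u_j^2/4-\alpha(u_j-\alpha)_+.$$
Hence $L_0+L_{\mathcal B}=V+\alpha(\Psi-\Phi)$ on $J$, which proves parts 1 and 2. For $\alpha>2$ the points $u_j/2$ alone contribute $V$. For $\alpha<2/3$ the copies of $2Q$ alone contribute more than $16A/9$. This proves part 3. □

### 3.4. Lower bound for the integer codebook

We reduce from the following communication problem. Alice and Bob hold $x,y\in\{0,\dots,R\}^M$, where $R\ge2$. They are promised that the pair is either *close*, $\max_i|x_i-y_i|\le1$, or *far*, $\max_i|x_i-y_i|=R$. Bar-Yossef et al. [16] prove that deciding which case holds, with error at most $1/10$, takes $\Omega(M/R^2)$ bits of communication, for any number of rounds. By Newman's theorem [19], shared randomness saves at most $O(\log(MR))$ bits, at the cost of an arbitrarily small constant increase in the error.

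**Theorem 3.4.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $Q\ge1$, $K=2Q+1$, $0<\varepsilon\le\varepsilon_0$, $N\ge CK^2/\sqrt\varepsilon$ and $U\ge CK^2/\varepsilon$. Every $p$-pass algorithm that finds an $\varepsilon$-optimal scale for $\mathcal C_Q$ on inputs $w_1\le\dots\le w_N$ has*
$$S\ge c\,\frac{\min\{K^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}}{p\log^3(1/\varepsilon)} .$$

*Proof.* Set
$$R=\lceil4C_1\lambda\rceil,\qquad \eta=\frac{DT}{6C_1R\sqrt{q\lambda}},\qquad \Gamma=\delta^2\eta Rq .$$
By (2) and $q\ge T/2$,
$$\Gamma=\frac{\kappa\varepsilon DTq}{6C_1}\ge\frac{\kappa\,\varepsilon W}{12C_1}. \tag{7}$$

**The densities.** Using shared signs $\sigma_i$, the players form
$$\rho_{\rm A}=\rho_0+\eta\sum_i\sigma_ix_ig_{s_i},\qquad \rho_{\rm B}=\rho_0-\eta\sum_i\sigma_iy_ig_{s_i}.$$
If the bound of Lemma 3.2(a) fails for $x/R$ or $y/R$, the player concerned announces this and they answer "close". This has probability at most $2\varepsilon$.

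Otherwise each perturbation has absolute value at most $DT/6$. It is supported in $[0,2T/3]$, where $\rho_0\ge DT/3$. So both densities are at least $\rho_0/2\ge D/2$ on $[0,T]$, and both have mass $n_0$. By (4), the combined loss of $\rho_{\rm A}$, $\rho_{\rm B}$ and $\mathcal B$ at $\alpha\in J$ is
$$L_0(\alpha)+L_{\mathcal B}(\alpha)-2\alpha\delta^2\eta Z(\alpha),\qquad Z(\alpha)=\sum_i\sigma_i(x_i-y_i)G_\alpha(s_i). \tag{8}$$

**The datapoints.** Each player cuts $[0,T]$ into $n_0$ intervals of mass one under their own density, and places one datapoint at the centroid of each. The intervals have length at most $2/D$.

We bound the effect on the loss at $\alpha\in J$ using the last expression in (3). The term $w^2$ changes by at most the sum of the squared lengths, which is at most $2T/D$. Each of the $O(T)$ relevant hinge terms is linear on all intervals but one, so it changes by $O(1/D)$. The total change is $O(T/D)=O(\varepsilon W)$, since $D^2\ge1/\varepsilon$.

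Bob adds $\mathcal B$ to his points. There are now $O(W)$ points, all in $[0,2Q]$. Round them down to multiples of $1/F$, where $F=\lceil Q/\varepsilon\rceil$. Since $0\in\mathcal C_Q$, every $f_\alpha$ is $4Q$-Lipschitz on $[0,2Q]$. So rounding changes the loss by $O(\varepsilon W)$ at every scale.

Let $L$ be the loss of the resulting data. For some constant $C_2$, Lemma 3.3 and (8) give
$$\begin{aligned}
L(\alpha)&\ge V-2\alpha\delta^2\eta Z(\alpha)-C_2\varepsilon W &&(\alpha\in J),\\
L(\alpha)&\le V-2\alpha\delta^2\eta Z(\alpha)+C_2\varepsilon W &&(\alpha\in I),\\
L(\alpha)&\ge V-C_2\varepsilon W &&(\alpha\notin J).
\end{aligned}\tag{9}$$
Using (7) and $V=O(W)$, we now fix $\kappa$ so large that $C_2\varepsilon W+\varepsilon V\le\Gamma/4$.

Alice negates her points, which does not change the loss. Each player sorts their own points, and Bob prepends zeros to bring the total to $N$. Alice's list followed by Bob's is sorted. Multiplying it by $F$ gives integers of magnitude $O(K^2/\varepsilon)$. This multiplies scales by $F$ and losses by $F^2$, so we may continue in the original units.

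**The two cases.** Suppose the pair is close. By Lemma 3.2(b), with probability at least $1-\varepsilon$ we have
$$2\alpha\delta^2\eta|Z(\alpha)|\le4\delta^2\eta C_1q\lambda\le\Gamma\qquad\text{for all }\alpha\in J.$$
Then (9) gives $L(\alpha)\ge V-\frac54\Gamma$ for every $\alpha\ge0$.

Suppose instead that $|x_i-y_i|=R$ for some $i$. By (5), the $i$-th term of $Z(s_i)$ equals $Rq$ with probability $1/2$. The sum of the other terms is independent of it and symmetric. So $Z(s_i)\ge Rq$ with probability at least $1/4$. In that event (9) gives $L(s_i)\le V-2\Gamma+C_2\varepsilon W$, and every $\varepsilon$-optimal scale has loss at most $V-\frac74\Gamma$.

**The protocol.** The players run the algorithm by exchanging its memory state. After $2p$ messages of $S$ bits, both know its output $\hat\alpha$. Alice sends her share of $L(\hat\alpha)$, capped at $V$, to accuracy $\Gamma/8$. This takes $O(\lambda)$ bits. Bob adds his share and answers "far" if the sum is below $V-\frac32\Gamma$.

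A close pair is declared far with probability at most $\varepsilon$. A far pair is declared far with probability at least $\frac23(\frac14-2\varepsilon)\ge\frac17$. Repeat the protocol independently $20$ times, and answer "far" if any run does. For small $\varepsilon_0$ the error is below $1/20$. The communication bound now gives
$$pS+\lambda\gtrsim M/R^2\gtrsim M/\lambda^2 .$$
Finally, (2) gives
$$M\gtrsim q^{3/4}\varepsilon^{-1/2}\lambda^{-1/4}\gtrsim\min\{K^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\}/\lambda.$$
In particular $M/\lambda^2\gtrsim\varepsilon^{-1/2}/\lambda^3$, which absorbs the additive $\lambda$ when $\varepsilon_0$ is small. □

Negation was used only to sort the input. The same bound therefore holds for unsorted nonnegative data, such as rectified activations.

An exact algorithm is $\varepsilon$-optimal for every $\varepsilon$. Taking $\varepsilon=(CK^2/N)^2$ gives the following.

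**Corollary 3.5.** *Fix $Q\ge1$. A $p$-pass algorithm that finds an exactly optimal scale for $\mathcal C_Q$ on $N$ sorted integers of magnitude $O(N^2)$ needs $\Omega_Q\big(N/(p\log^3N)\big)$ bits.*

### 3.5. Lower bound for general codebooks

The bound of Theorem 3.4 stops growing at $K=\varepsilon^{-2}$. A geometric codebook with one missing magnitude remains hard beyond that point.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for every sufficiently large $K$, some codebook with at most $K$ entries has the following property. For $N\ge K$, $U\ge CK^2$ and $\varepsilon\le1$, every $p$-pass algorithm for sorted inputs needs $\Omega(K/p)$ bits.*

*Proof.* Let $n=\lfloor(K-1)/4\rfloor$ and $r=e^{1/n}$. Deciding whether two sets $X,Y\subseteq\{1,\dots,n\}$ intersect takes $\Omega(n)$ bits of randomized communication [20].

First consider the real codebook $\{0\}\cup\{\pm r^j:1\le|j|\le n\}$. Alice contributes $-r^i$ for each $i\in\{1,\dots,n\}\setminus X$. Bob contributes $r^i$ for each $i\in\{0,\dots,n+1\}\setminus Y$. They pad their lists with zeros to fixed lengths and sort them.

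If $i\in X\cap Y$, the scale $r^i$ represents every datapoint exactly.

If the sets are disjoint, all magnitudes $r^0,\dots,r^{n+1}$ occur. Given a scale $r^s$, choose $i=n+1$ if $s<-\frac12$, and $i=0$ if $s>n+\frac32$. Otherwise choose $i\in\{0,\dots,n+1\}$ within $\frac12$ of $s$. In every case, $\ln r^i$ differs by at least $1/(2n)$ from the logarithm of each positive level.

Now multiply the data and the codebook by $F=100n^2$ and round to the nearest integers. In the intersecting case, each nonzero datapoint is within $(1+e)/2<2$ of a level at scale $r^i$. Hence $\min L\le4(2n+2)\le16n$.

In the disjoint case, rounding changes each logarithm by at most $2/F$, so the gap remains at least $1/(3n)$. At every scale, including $0$, some datapoint is then at distance at least $F(1-e^{-1/(3n)})\ge F/(4n)$ from all levels. Hence $\min L\ge625n^2$.

The players run the algorithm as before. They report an intersection if both shares of $L(\hat\alpha)$ are at most $32n$. This decides the problem with $2pS+O(1)$ bits. □

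## 4. Near-optimal algorithm

For a fixed assignment of entries $c_{(n)}$ to the datapoints, the best scale is the positive part of $\sum w_nc_{(n)}/\sum c_{(n)}^2$, as in [1, eq. (2)]. If all $c_{(n)}$ vanish, we may take $\alpha=0$. With $H=NU^2$, an optimal scale therefore lies in
$$\mathcal A=\{a/b:\ a,b\in\mathbb Z,\ 0\le a\le H,\ 1\le b\le H\}.$$
For $\alpha\in\mathcal A$ and integer $|w|\le U$,
$$f_\alpha(w)=0\quad\text{or}\quad H^{-2}\le f_\alpha(w)\le4H^3. \tag{10}$$

Let $P$ be a set of integers in $[-U,U]$ with positive weights $u_w$, and write $L_P(\alpha)=\sum_wu_wf_\alpha(w)$. Let $\Lambda\ge\ln(4H)$ be such that all weights and their sum lie in $[e^{-\Lambda},e^\Lambda]$. For $0<\gamma<1$, a *$\gamma$-summary* of $P$ is a reweighted subset $P'$, of at most four times the total weight, with $|L_{P'}-L_P|\le\gamma L_P$ on $\mathcal A$.

Between consecutive midpoints, $f_\alpha$ is quadratic. If we preserve three moments in each of many small cells, only the cells containing a midpoint incur an error. Making these errors independent and unbiased lets them cancel.

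**Lemma 4.1.** *For any codebook, $P$ has a $\gamma$-summary with $O(K\Lambda+K^{3/4}\gamma^{-1/2}\Lambda^{5/4})$ points.*

*Proof.* Let $\alpha^*$ minimize $L_P$ over $\mathcal A$, and put $\tau=L_P(\alpha^*)/K$. If $\tau=0$, then $P$ has at most $K$ points, so assume $\tau>0$. We use the following greedy fact twice. A sequence of total weight $\omega$ can be cut into $O(1+\omega/t)$ consecutive runs, each of which is a single point or has weight at most $t$.

Points lying on a level of $\alpha^*\mathcal C$ form singleton groups. Classify the others by their nearest level, their side of it, and the dyadic range $[r,2r)$ of their distance to it. By (10) there are $O(K\Lambda)$ classes. Cut each class into runs with $t=\tau/r^2$.

A class of weight $\omega$ contributes at least $\omega r^2$ to $L_P(\alpha^*)=K\tau$. So we obtain $O(K\Lambda)$ groups $B$ of consecutive points, whose weights $\omega_B$ and diameters $\ell_B$ satisfy
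$$\omega_B\ell_B^2\le\tau .$$

For an integer $m\ge1$, cut each group into $O(m)$ cells of consecutive points. Each cell is either a single point, or has weight at most $\omega_B/m$ and diameter at most $\ell_B/m$.

Within a cell, consider the nonnegative weight vectors that preserve $\sum u_w$, $\sum u_ww$ and $\sum u_ww^2$. They form a polytope whose vertices have at most three nonzero entries. Independently in each cell, choose a random vertex whose mean is the original weight vector.

Fix $\alpha\in\mathcal A$. Each cell's error has mean zero. It vanishes unless the cell is *cut*, meaning that a midpoint between consecutive levels lies in the interior of its convex hull. Fewer than $K$ cells are cut.

Let $d_B$ be the minimum of the $1$-Lipschitz function $\sqrt{f_\alpha}$ on the convex hull of $B$. The error of a cut cell in $B$ is at most its weight times the oscillation of $f_\alpha$ on it. Its square is thus at most
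$$\Big(\frac{2\omega_B\ell_B(d_B+\ell_B)}{m^2}\Big)^2\le\frac{8\tau(\omega_Bd_B^2+\tau)}{m^4}.$$
If a group has two cut cells, its hull contains a level and $d_B=0$. The sum of these bounds over all cut cells is therefore at most
$$\frac{8\tau}{m^4}\Big(\sum_B\omega_Bd_B^2+K\tau\Big)\le\frac{16\,L_P(\alpha)^2}{Km^4}.$$

By Hoeffding's inequality, the total error exceeds $\gamma L_P(\alpha)$ with probability at most $2\exp(-\gamma^2Km^4/32)$. Since $|\mathcal A|\le2H^2$, some $m=O(1+(\Lambda/(K\gamma^2))^{1/4})$ permits a union bound over $\mathcal A$. The summary has $O(K\Lambda m)$ points and the same total weight as $P$. □

### 4.1. Improving the memory for the integer codebook

When $K$ is large, importance sampling as in [6] does better.

**Lemma 4.2.** *For $\mathcal C_Q$, the set $P$ has a $\gamma$-summary with $O(\Lambda^3/\gamma^2)$ points.*

*Proof.* Let $\zeta_w=\max_{\alpha\in\mathcal A}u_wf_\alpha(w)/L_P(\alpha)$, with $0/0=0$. We first show that $\sum_w\zeta_w=O(\Lambda^2)$. We have
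$$f_\alpha(w)=\max\{\alpha^2\|w/\alpha\|^2,\ (|w|-\alpha Q)_+^2\},$$
with the first term omitted at $\alpha=0$.

The second term is nondecreasing in $|w|$. When it attains the maximum, the ratio defining $\zeta_w$ is at most $u_w/\sum_{|v|\ge|w|}u_v$. These quantities sum to $O(\Lambda)$.

When the first term attains the maximum and is nonzero, the ratio is at most $E_w(t)/E(t)$, where
$$t=1/\alpha,\qquad E_w(t)=u_w\|tw\|^2,\qquad E=\sum_wE_w.$$
Here $e^{-\Lambda}H^{-2}\le E(t)\le e^\Lambda$, a range covered by $O(\Lambda)$ dyadic intervals $(\beta/2,\beta]$. It suffices to prove, for each such $\beta$, that
$$\sum_w\ \sup_{t:\,E(t)\le\beta}E_w(t)\lesssim\beta\Lambda. \tag{11}$$

Let $\mu(x)=e^{-E(x)/\beta}/Z_\beta$ be a probability density on $\mathbb R/\mathbb Z$, and suppose $E(t)\le\beta$. The inequality $\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ gives
$$E(x+t)+E(x-t)\le2E(x)+2\beta.$$
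So for each $x$, one choice of sign has $\mu(x)\le e\,\mu(x\pm t)$. For both signs, $E_w(t)\le2E_w(x)+2E_w(x\pm t)$. Hence
$$E_w(t)\mu(x)\le2(E_w\mu)(x)+2e\,(E_w\mu)(x+t)+2e\,(E_w\mu)(x-t).$$
Integrating gives $E_w(t)\le13\int E_w\mu$. The left side of (11) is therefore at most $13\int E\mu$.

Since $\int\mu\ln\mu\ge0$, we have $\int E\mu\le\beta\ln(1/Z_\beta)$. Also $E(x)\le e^\Lambda U^2x^2$, so $E\le\beta$ on an interval of length $e^{-O(\Lambda)}$. Thus $Z_\beta\ge e^{-O(\Lambda)}$, which proves (11).

Now keep each $w$ independently with probability $p_w=\min\{1,C\Lambda\zeta_w/\gamma^2\}$, giving it weight $u_w/p_w$. At any $\alpha\in\mathcal A$, each term with $p_w<1$ is at most $\gamma^2L_P(\alpha)/(C\Lambda)$. For a large constant $C$, Chernoff's bound and a union bound give the required accuracy with probability at least $3/4$. By Markov's inequality, the size and the total weight each exceed four times their expectation with probability at most $1/4$. Some outcome therefore meets all three requirements. □

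### 4.2. Implementation details and memory

**Theorem 4.3.** *Let $0<\varepsilon\le1$. For every codebook, a deterministic one-pass algorithm finds an $\varepsilon$-optimal scale, for data in any order, using $\tilde O(K+K^{3/4}\varepsilon^{-1/2})$ bits. For $\mathcal C_Q$ it uses $\tilde O(\min\{K^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$ bits. Its running time may be exponential.*

**Algorithm 1.** One-pass search for the scale. In a union, the weights of equal points are added.

```
function STREAMSCALE(w, C)
    mark all slots 0, 1, 2, ... as free
    for n = 1 ... N do
        P ← {w_n with weight 1},  j ← 0
        while slot j is occupied do
            P ← REDUCE(P ∪ P_j),  free slot j,  j ← j + 1
        store P in slot j as P_j
    return the α in A minimizing the total loss of the stored sets
```

*Proof.* Put $1/\gamma=\lceil9\log_2(2N)/\varepsilon\rceil$ and $\xi=\gamma/(4NH^5)$. Take a $\gamma$-summary from Lemma 4.1, or from Lemma 4.2 when that applies and gives a smaller bound. Round its weights down to multiples of $\xi$ and discard the zeros. By (10), the result $P'$ satisfies
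$$|L_{P'}-L_P|\le\gamma L_P+\gamma H^{-2}\quad\text{on }\mathcal A. \tag{12}$$
REDUCE enumerates the reweighted subsets within the size bound whose weights are multiples of $\xi$ and whose total weight is at most four times that of $P$. It returns the first one satisfying (12).

The set in slot $j$ represents $2^j$ datapoints. Its weights are at least $\xi$ and sum to at most $8^j\le N^3$. So we may take $\Lambda=O(\log(NU/\varepsilon))$ throughout. There are $O(\log N)$ slots, and each weighted point takes $O(\Lambda)$ bits. The enumeration holds one candidate at a time and tests one scale at a time. This gives the memory bounds, noting for $\mathcal C_Q$ that $K\le K^{3/4}\varepsilon^{-1/2}$ whenever $K\le\varepsilon^{-2}$.

We claim that slot $j$ approximates the true loss of its datapoints on $\mathcal A$ with relative error at most $3j\gamma$. If that loss is zero, every stored point has zero loss too. Otherwise it is at least $H^{-2}$, so by (12) each reduction adds relative error at most $\gamma(1+3j\gamma)+\gamma\le3\gamma$. The claim follows by induction.

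The final estimate thus has relative error at most $\varepsilon/3$ on $\mathcal A$. Its minimizer is within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ of the optimum. □

## 5. Conclusion

Under sequential access with a constant number of passes, the linear memory of the exact algorithm in [1] is necessary up to logarithmic factors for every fixed symmetric integer codebook. Allowing a relative error $\varepsilon$ reduces the requirement, on large enough inputs, to $\tilde\Theta(\min\{K^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$ bits. The exponent $3/4$ has the same source in both directions: effects at $K$ midpoints add up to order $K$ when aligned, and to order $\sqrt K$ when their signs are random.

These are worst-case bounds. The lower bounds do not cover algorithms with free random access to stored data, or inputs sorted by absolute value. We leave open the exact logarithmic factors and the best running time attainable with this memory.
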